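# MOMENTS AND TAILS UNDER THE STATIONARY VERSION OF A POLICY IN ABSORBING CONTINUOUS-TIME MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an absorbing continuous-time Markov decision process, replacing a policy by the stationary policy with the same occupation measure changes no expected total cost. We determine how much heavier the tails can become, assuming that the absorption time and the number $J$ of jumps have finite means under the original policy. A finite $(2p-1)$th moment of $J$ guarantees a finite $p$th moment after the replacement, and no weaker condition on the law of $J$ does so. With $d$ nonabsorbing states, the second moment of a nonnegative total cost grows by a factor of at most $2d$, which is attained. Simple random walk is the worst case for the generating function of $J$, but not for its tail: a tail $\mathrm e^{-\kappa n}$ becomes at worst $\exp\{-(\frac32(\pi^2\kappa/4)^{2/3}+o(1))t^{1/3}\}$. This constant is $(\pi/4)^{2/3}$ times the random walk constant, and is attained by a mixture of two deterministic stationary policies.

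*Keywords:* CTMDP; occupation measure; mixed policy; absorption time; stretched exponential tail

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J76, 60E15, 60F10

## 1. Introduction

The convex analytic approach to a continuous-time Markov decision process (CTMDP) rests on a replacement. Given a policy $\sigma$, one disintegrates its occupation measure and obtains a stationary policy $\bar\sigma$ with the same expected total costs. For absorbing CTMDPs this is Theorem 2(b) of Guo, Vykertas and Zhang [11]. It also underlies their Definition 4, where a mixed policy is a stationary policy which may be implemented by an initial lottery among deterministic ones.

The two implementations need not produce the same process. In a discounted model, viewed as an absorbing one, the absorption time has the same exponential law under every policy. In a general absorbing model, such as a controlled epidemic, it may have different laws under $\sigma$ and $\bar\sigma$. We therefore ask: if absorption is reliably quick under $\sigma$, how slow can it be under $\bar\sigma$?

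Let $T$ be the absorption time and $J$ the number of jumps. Write $\mathrm P,\mathrm E$ under $\sigma$ and $\bar{\mathrm P},\bar{\mathrm E}$ under $\bar\sigma$, and assume that $\mathrm E[T+J]<\infty$. We obtain three groups of results, with constants that do not depend on the model.

Firstly, for every nonnegative total cost $C$ and every $p>1$,
$$\bar{\mathrm E}[C^p]\le K_p\,\mathrm E[C^p(J+1)^{p-1}],\qquad K_2=1.$$
The same holds with $J$ in place of $C$, and the power $p-1$ cannot be lowered.

Secondly, for a given law of $J$ under $\sigma$, we find the largest possible generating function and variance of $J$ under $\bar\sigma$. Both come from simple random walk on an interval of random length.

Thirdly, and this is the main result, if $\mathrm P(J>n)\le\exp\{-(\kappa+o(1))n^\beta\}$ with $\beta,\kappa>0$, then
$$\limsup_{t\to\infty}\frac{\log\bar{\mathrm P}(J>t)}{t^{\beta/(\beta+2)}}\le-\min_{\ell>0}\Big\{B_\beta\kappa\ell^\beta+\frac{\pi^2}{2\ell^2}\Big\},\qquad B_\beta:=\int_0^1(4\alpha(1-\alpha))^{\beta/2}\,\mathrm d\alpha .$$
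Equality holds for a fair lottery between two deterministic stationary policies, in a model satisfying Conditions 1–5 of [11]. The random walk gives the same expression with $1$ in place of $B_\beta<1$, a constant familiar from the trapping problem of Donsker and Varadhan [5]. Hence the worst case for the tail differs from the worst case for the generating function.

The sufficiency of stationary and mixed policies is now known under weak assumptions; see [1], [6], [7], [9], [12], [18]. These results concern expected costs. Time-dependent Markov policies reproduce all one-dimensional marginals in the nonexplosive case [8], and hence the law of $T$. For the stationary version we know of no earlier model-free bound on higher moments or tails. The closest work concerns uncontrolled processes.

(i) The process under $\sigma$ may be seen as a lifting of the process under $\bar\sigma$. Lifting can turn diffusive motion into ballistic motion [4], and shortens the mixing time of a finite chain at best to roughly its square root [2]. Example 1 below adapts the construction of [4]. Those results compare two time scales, whereas ours involve the whole law of $J$ and give exact constants.

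(ii) Mathieu [17] studied chains whose flow splits into cycles of bounded length. Our energy identity is of this kind, but the cycles are the trajectories under $\sigma$, and their lengths are unbounded.

(iii) Comparing a nonreversible chain with its symmetric part, as we do in Theorem 2, is a known way to bound Laplace transforms of hitting times; see [13]. That nonreversibility can nevertheless delay exit was shown for mean exit times of diffusions in [14].

Section 2 sets up the model. Sections 3 and 4 contain the moment and tail bounds, and Section 5 constructs the extremal model. Two examples follow in Section 6, and Section 7 concludes.

## 2. Description of the model

**Notation.** Policies are denoted by $\sigma$, since $\pi$ is needed for the number. We write $\nu(f):=\int f\,\mathrm d\nu$ and $a\wedge b:=\min\{a,b\}$. Let $\mathsf A_n$ be the $n\times n$ matrix with entries $\frac12$ next to the diagonal and $0$ elsewhere. Its eigenvalues are $\cos(j\pi/(n+1))$, $1\le j\le n$. The largest is denoted by $\rho_n$, and has eigenvector $(\sin(i\pi/(n+1)))_{i\le n}$.

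### 2.1. Strategies and their stationary versions

We use the model $\{S,A,A(x),q(\mathrm dy\mid x,a),\gamma,\Delta\}$ of [11]. The state space $S$ is Polish and the action space $A$ is Borel. The rates $q$ are conservative and stable, and vanish on the absorbing set $\Delta$. Put $q_x(a):=-q(\{x\}\mid x,a)$ and $X:=S\setminus\Delta$, and let the initial distribution satisfy $\gamma(X)=1$.

A policy is a predictable kernel $\sigma(\mathrm da\mid\omega,t)$ concentrated on $A(\xi_{t-})$. Under it, the jump measure of the controlled process $\xi$ has compensator
$$\int_A\sigma(\mathrm da\mid\omega,t)\,q(\mathrm dy\setminus\{\xi_{t-}\}\mid\xi_{t-},a)\,\mathrm dt. \tag{1}$$
A *strategy* is a policy, or a lottery at time zero among finitely many policies. Fix a strategy $\sigma$, with law $\mathrm P$. Let $T:=\inf\{t:\xi_t\in\Delta\}$, and let $J$ be the total number of jumps.

**Condition 1.** $\mathrm E[T+J]<\infty$.

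Under Conditions 1 and 2(a) of [11], every strategy has this property, by Lemma 1 of that paper.

Let $Y_1,\dots,Y_J$ be the successive states in $X$, let $R$ be the number of distinct ones, and put
$$W:=(J+1)\wedge 2R.$$
For a measurable cost rate $c\ge0$, the total cost is
$$C:=\int_0^T\!\!\int_Ac(\xi_t,a)\,\sigma(\mathrm da\mid\omega,t)\,\mathrm dt .$$
The choice $c=1$ gives $C=T$. The occupation measure is the finite measure $\eta$ on $X\times A$ such that $\eta(c)=\mathrm E[C]$ for all such $c$.

**Definition 1.** A *stationary version* of $\sigma$ is a stationary policy $\bar\sigma$ with $\eta(\mathrm dx,\mathrm da)=\eta(\mathrm dx,A)\,\bar\sigma(\mathrm da\mid x)$. Its law, with initial distribution $\gamma$, is denoted by $\bar{\mathrm P}$. Under $\bar{\mathrm P}$, the cost $C$ is computed with $\bar\sigma$.

### 2.2. The embedded chain

Put $r(x):=\int_Aq_x(a)\bar\sigma(\mathrm da\mid x)$ and $\nu(\mathrm dx):=r(x)\eta(\mathrm dx,A)$. Define a substochastic kernel on $X$ by
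$$P(x,\mathrm dy):=\frac1{r(x)}\int_Aq(\mathrm dy\setminus\{x\}\mid x,a)\,\bar\sigma(\mathrm da\mid x),$$
with $P(x,\cdot):=0$ if $r(x)=0$. By (1), for measurable $f,g\ge0$ on $X$,
$$\nu(f)=\mathrm E\sum_{i=1}^Jf(Y_i),\qquad \nu(f\,Pg)=\mathrm E\sum_{i=1}^{J-1}f(Y_i)g(Y_{i+1}). \tag{2}$$
In particular, $\nu$ is finite and $\nu=\gamma+\nu P$. The set $\{r=0\}$ is $\nu$-null, so it is not visited under $\sigma$ and is also $\eta(\cdot,A)$-null.

For $\alpha\in(0,1)$ let $G_\alpha(a,b):=(1-\alpha)a+\alpha b-a^{1-\alpha}b^\alpha$. For $v\in[0,\infty)^n$, with $v_0=v_{n+1}:=0$, put
$$\mathcal E_\alpha(v):=\sum_{i=0}^nG_\alpha(v_i,v_{i+1})=\sum_{i=1}^nv_i-\sum_{i=1}^{n-1}v_i^{1-\alpha}v_{i+1}^\alpha .$$
We use the refined Young inequality of [15],
$$G_\alpha(a,b)\ge(\alpha\wedge(1-\alpha))(\sqrt a-\sqrt b)^2. \tag{3}$$
For $\alpha\le\frac12$ it is the weighted arithmetic–geometric mean inequality for $a$ and $\sqrt{ab}$, and the other case is symmetric. For a function $v$ on $X$, write $v(Y):=(v(Y_1),\dots,v(Y_J))$.

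**Lemma 1.** *Let Condition 1 hold, let $\alpha\in(0,1)$, and let $v\ge0$ be bounded and measurable on $X$. Then*

(a) $\nu\big(v^{1-\alpha}(I-P)v^\alpha\big)=\mathrm E\,\mathcal E_\alpha(v(Y))$;

(b) $\mathcal E_\alpha(v(Y))\ge4(\alpha\wedge(1-\alpha))\,W^{-1}\max_iv(Y_i)$;

(c) $\nu=\sum_{n\ge0}\gamma P^n$.

*Proof.* (a) This follows from (2).

(b) Put $f_i:=v(Y_i)^{1/2}$, $f_0=f_{J+1}:=0$, and $f^*:=\max_if_i$. By (3), it suffices to show that $\sum_i(f_{i+1}-f_i)^2\ge4(f^*)^2/W$. Since $\sum_i|f_{i+1}-f_i|\ge2f^*$, the Cauchy–Schwarz inequality gives the lower bound $4(f^*)^2/(J+1)$.

For the other bound, add an auxiliary point at both ends of $Y_1,\dots,Y_J$, cut the path at a maximum of $f$, and erase the loops from each half. Each half retains at most $R$ of its edges, and so contributes at least $(f^*)^2/R$.

(c) The function $h:=\lim_nP^n1$ satisfies $Ph=h$. Parts (a) and (b), with $\alpha=\frac12$ and $v=h^2$, give $\nu(h)=0$. Now let $n\to\infty$ in $\nu=\sum_{l<n}\gamma P^l+\nu P^n$. ∎

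By part (c), the process avoids $\nu$-null sets under $\bar{\mathrm P}$, and $\bar{\mathrm E}[J]=\mathrm E[J]$. Under $\bar{\mathrm P}$ the sequence $(Y_i)$ is a Markov chain with kernel $P$. Its holding times are $e_i/r(Y_i)$, where the $e_i$ are independent unit exponential variables, independent of the chain.

From now on $Z$ stands either for $J$ or for a total cost $C$ with $\mathrm E[C]<\infty$. Under $\mathrm P$ we write $Z=\sum_{i\le J}\theta_i$, where $\theta_i$ is $1$ in the first case and the cost of the $i$th sojourn in the second. Then
$$m(f):=\mathrm E\sum_{i\le J}\theta_if(Y_i)=\nu(kf). \tag{4}$$
Here $k=1$ in the first case. In the second, $k(x)=\int_Ac(x,a)\bar\sigma(\mathrm da\mid x)/r(x)$, set to $0$ on the $\nu$-null set where this is infinite or undefined.

Under $\bar{\mathrm P}$, put $\hat Z:=\sum_{i\le J}k(Y_i)e_i$. If $Z=C$ then $\hat Z=Z$, and if $Z=J$ then $\bar{\mathrm E}[\hat Z\mid J]=J$. In both cases
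$$\bar{\mathrm E}\,\Phi(Z)\le\bar{\mathrm E}\,\Phi(\hat Z)\quad\text{for every convex }\Phi\ge0. \tag{5}$$

## 3. Moment bounds for the stationary version

**Theorem 1.** *Let Condition 1 hold and let $p>1$. Then*
$$\bar{\mathrm E}[Z^p]\le K_p\,\mathrm E[Z^pW^{p-1}],\qquad K_p:=p\Big(\frac p4\max\Big\{p-1,\frac1{p-1}\Big\}\Big)^{p-1}.$$
*In particular, $\mathrm E[J^{2p-1}]<\infty$ implies $\bar{\mathrm E}[J^p]<\infty$. If $X$ has $d$ elements, then $\bar{\mathrm E}[C^2]\le2d\,\mathrm E[C^2]$.*

*Proof.* Fix $\delta\in(0,1)$. Kill the chain with probability $1-\delta$ after each sojourn, and replace $k$ by $k_\delta:=k\wedge(1-\delta)^{-1}$. Let $g_s(x)$ be the $s$th moment of the resulting version of $\hat Z$ for the chain started at $x$, with $g_0:=1$. These functions are bounded.

For a unit exponential variable $e$, constants $a,y\ge0$ and $s\ge1$, the variables $(ae+y)^s-y^s$ and $sa(ae+y)^{s-1}$ have the same mean. This yields Kac's moment formula
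$$(I-\delta P)g_s=s\,k_\delta\,g_{s-1},\qquad s\ge1. \tag{6}$$
By (6) and Lemma 1(c), $\gamma(g_p)\le p\,m(g_{p-1})$.

Now let $s:=\max\{1,p-1\}$, $f:=g_s^{1/s}$, $f^*:=\max_if(Y_i)$, and $F:=m(f^{p-1})<\infty$. Jensen's inequality gives $g_{p-1}\le f^{p-1}$ and $g_{s-1}\le f^{s-1}$. Hence $\gamma(g_p)\le pF$ and, by (6),
$$f^{p-s}(I-P)f^s\le s\,k\,f^{p-1}.$$
Integrate this against $\nu$ and apply Lemma 1(a), (b) with $v=f^p$ and $\alpha=s/p$. We obtain
$$\mathrm E[(f^*)^p/W]\le bF,\qquad b:=\frac p4\max\Big\{p-1,\frac1{p-1}\Big\}.$$
By (4) and Hölder's inequality,
$$F\le\mathrm E[Z(f^*)^{p-1}]\le\mathrm E[Z^pW^{p-1}]^{1/p}\,(bF)^{(p-1)/p}.$$
Thus $\gamma(g_p)\le pb^{p-1}\mathrm E[Z^pW^{p-1}]$. As $\delta\uparrow1$, the left-hand side increases to $\bar{\mathrm E}[\hat Z^p]$, and (5) finishes the proof. ∎

For the number of jumps there is also an exact comparison. Let $U_n$ be the number of steps that simple symmetric random walk, started at $1$, takes to leave $\{1,\dots,n\}$. Under $\mathrm P$, take $(U_n)$ independent of $J$.

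**Theorem 2.** *Let Condition 1 hold. Then*

(a) $\bar{\mathrm E}[s^J]\le\mathrm E[s^{U_J}]$ *for every $s>0$;*

(b) $\bar{\mathrm E}[J^2]\le\mathrm E[U_J^2]=\mathrm E[J^2]+\frac13\mathrm E[J^3-J]$.

*Proof.* Lemma 1(c) gives $\nu(P^n1)=\bar{\mathrm E}(J-n)^+$. Similarly, $\langle1,\mathsf A_j^n1\rangle=\mathrm E(U_j-n)^+$, because $(I-\mathsf A_j)1$ is the average of the first and last unit vectors. In particular, $\mathrm E[U_j]=j$.

Fix $s>0$ and put $u:=\sum_{n\le M}s^nP^n1$. Then $u$ is bounded and $(I-sP)u\le1$. With $f:=u(Y)$, identity (2) gives
$$\nu(u)\le2\nu(u)-\nu\big(u\,(I-sP)u\big)=\mathrm E\big[2\langle1,f\rangle-\langle f,(I-s\mathsf A_J)f\rangle\big].$$
If $s\rho_J<1$, the matrix $I-s\mathsf A_J$ is positive definite, and the expression in square brackets is at most
$$\langle1,(I-s\mathsf A_J)^{-1}1\rangle=\sum_{n\ge0}s^n\langle1,\mathsf A_J^n1\rangle.$$
If $s\rho_J\ge1$, this series diverges, since $\langle1,\mathsf A_j^n1\rangle\ge\rho_j^n$. Letting $M\to\infty$, we get
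$$\sum_{n\ge0}s^n\,\bar{\mathrm E}(J-n)^+\le\sum_{n\ge0}s^n\,\mathrm E(U_J-n)^+. \tag{7}$$

Part (a) follows from (7), the equality $\bar{\mathrm E}[J]=\mathrm E[U_J]$, and the identity
$$s^j=1+\frac{s-1}s\,j+\frac{(s-1)^2}s\sum_{n\ge0}s^n(j-n)^+ .$$
For part (b), take $s=1$ in (7), and use $\sum_n(j-n)^+=\binom{j+1}2$ together with
$$\langle1,(I-\mathsf A_j)^{-1}1\rangle=\sum_{i=1}^ji(j+1-i)=\binom{j+2}3 .\qquad∎$$

Example 1 shows that equality is possible for every law of $J$. If $J$ is unbounded under $\mathrm P$, however, the bound in part (a) is infinite for all $s>1$. Tails therefore need another method.

## 4. Tail bounds for the stationary version

### 4.1. A nonasymptotic inequality

Put
$$\lambda_\alpha(n):=\min\Big\{\mathcal E_\alpha(v):v\in[0,\infty)^n,\ \sum_iv_i=1\Big\}.$$
The next proof differentiates an $L^p$ norm with a moving exponent, a device due to Gross [10] and to Davies and Simon [3].

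**Theorem 3.** *Let Condition 1 hold. Let $\tau:[0,1]\to[0,\infty)$ be continuous, and put $t:=\int_0^1\tau(\alpha)\,\mathrm d\alpha$. Then*
$$\log\bar{\mathrm E}(Z-t)^+\le\int_0^1\log\mathrm E\big[Z\,\mathrm e^{-\tau(\alpha)\Lambda_\alpha}\big]\,\mathrm d\alpha \tag{8}$$
*in each of the following cases:*

(a) $Z=J$ *and* $\Lambda_\alpha=\lambda_\alpha(J)$;

(b) $Z=C$ *and* $\Lambda_\alpha=4(\alpha\wedge(1-\alpha))/(WC)$, *where the event $\{C=0\}$ contributes zero to the expectation.*

*Proof.* In case (b), first replace $\theta_i$ by $\theta_i+\varepsilon$ and $k$ by $k+\varepsilon$, where $\varepsilon>0$. This preserves (4), increases $\hat Z$, and replaces $C$ by $C+\varepsilon J$ on the right-hand side of (8). That side decreases to its original value as $\varepsilon\downarrow0$. By (5), it is thus enough in both cases to bound $\bar{\mathrm E}(\hat Z-t)^+$ when $k\ge\varepsilon$.

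For every bounded $v\ge0$ we have
$$\mathcal E_\alpha(v(Y))\ge\Lambda_\alpha\sum_i\theta_iv(Y_i), \tag{9}$$
by definition in case (a) and by Lemma 1(b) in case (b).

The variable $\hat Z$ is the lifetime of the Markov process with bounded generator $\mathcal L:=k^{-1}(P-I)$. By Lemma 1(c), its occupation measure from $\gamma$ is $m$. The survival probabilities $u_s:=\mathrm e^{s\mathcal L}1$ therefore satisfy $\mathrm e^{-s/\varepsilon}\le u_s\le1$ and
$$m(u_t)=\int_0^\infty\bar{\mathrm P}(\hat Z>s+t)\,\mathrm ds=\bar{\mathrm E}(\hat Z-t)^+ .$$

Put $s(\alpha):=\int_0^\alpha\tau$ and $F(\alpha):=\alpha\log m\big(u_{s(\alpha)}^{1/\alpha}\big)$. The function $F$ is continuously differentiable on $(0,1]$, with $F(1)=\log\bar{\mathrm E}(\hat Z-t)^+$ and $\limsup_{\alpha\downarrow0}F(\alpha)\le0$.

Let $v$ be $u_{s(\alpha)}^{1/\alpha}$ normalized so that $m(v)=1$. Differentiating, and then using Lemma 1(a), (4) and (9), we find
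$$\begin{aligned}F'(\alpha)&=-m(v\log v)-\tau(\alpha)\,\nu\big(v^{1-\alpha}(I-P)v^\alpha\big)\\&\le\mathrm E\sum_i\theta_iv(Y_i)\log\frac{\mathrm e^{-\tau(\alpha)\Lambda_\alpha}}{v(Y_i)} .\end{aligned}$$
Since $\mathrm E\sum_i\theta_iv(Y_i)=1$, Jensen's inequality bounds the last expression by $\log\mathrm E[Z\mathrm e^{-\tau(\alpha)\Lambda_\alpha}]$. Integration over $\alpha$ gives (8). ∎

**Corollary 1.** *Let Condition 1 hold.*

(a) *If $\mathrm E[\mathrm e^{\varepsilon(C+J)}]<\infty$ for some $\varepsilon>0$, then $\limsup_{t\to\infty}t^{-1/3}\log\bar{\mathrm P}(C>t)<0$.*

(b) *Let the transition rates be bounded. If $\mathrm E[T^{2p-1}]<\infty$, where $p>1$, then $\bar{\mathrm E}[T^p]<\infty$. If $\mathrm E[\mathrm e^{\varepsilon T}]<\infty$ for some $\varepsilon>0$, then the conclusion of (a) holds for $T$.*

*Proof.* (a) With $V:=C+J+1$ we have $WC\le V^2$. Hence, for $y>0$,
$$\mathrm E[C\mathrm e^{-y/(WC)}]\le\mathrm E[V\mathrm e^{\varepsilon V/2}]\exp\Big\{-\min_{x>0}\Big(\frac{\varepsilon x}2+\frac y{x^2}\Big)\Big\}.$$
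The minimum is a positive multiple of $y^{1/3}$. Apply Theorem 3(b) with $\tau\equiv t$, and note that $\bar{\mathrm P}(C>t+1)\le\bar{\mathrm E}(C-t)^+$.

(b) If $q_x(a)\le L$, the exponential supermartingale of the jump count gives $\mathrm E\exp\{J-(\mathrm e-1)LT\}\le1$. Therefore
$$\mathrm P(J\ge n)\le\mathrm e^{-n/2}+\mathrm P\big(2(\mathrm e-1)LT>n\big).$$
So $J$ inherits the assumed power moment, or some exponential moment, from $T$. Now use Theorem 1 and part (a). ∎

### 4.2. The exact constant

Inequality (3) loses a constant factor when $\alpha\ne\frac12$. The following lemma recovers it for long trajectories. Write $\chi(\alpha):=2\sqrt{\alpha(1-\alpha)}$.

**Lemma 2.** *For each $\alpha\in(0,1)$ we have $\lambda_\alpha(n)>0$ for all $n$, and*
$$\liminf_{n\to\infty}n^2\lambda_\alpha(n)\ge\tfrac12\pi^2\chi(\alpha)^2 .$$

*Proof.* For $g\in\mathbb R^n$, with $g_0=g_{n+1}=0$,
$$\sum_{i=0}^n(g_{i+1}-g_i)^2=2\langle g,(I-\mathsf A_n)g\rangle\ge2(1-\rho_n)\|g\|^2. \tag{10}$$
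Together with (3), this proves positivity.

Let $v=f^2$, $f\ge0$, attain $\lambda_\alpha(n)$. We need only consider those $n$ for which $\lambda_\alpha(n)\le\pi^2/n^2$. For them, (3) gives $\max_i|f_{i+1}-f_i|=O(1/n)$.

Put $g:=(f-n^{-3/4})^+$, so that $\|g\|\ge1-n^{-1/4}$. If $g_i\ne g_{i+1}$, then one of $f_i,f_{i+1}$ exceeds $n^{-3/4}$, and so $f_{i+1}/f_i=1+O(n^{-1/4})$. The function $G_\alpha$ is nonnegative and homogeneous of degree one, and
$$G_\alpha(1,(1+x)^2)=\tfrac12\chi(\alpha)^2x^2+O(|x|^3).$$
It follows that $\mathcal E_\alpha(v)\ge(\frac12\chi(\alpha)^2-o(1))\sum_i(g_{i+1}-g_i)^2$. Now use (10) and $2(1-\rho_n)\sim\pi^2/n^2$. ∎

For $\beta,\kappa>0$, define
$$\Gamma_\beta(\kappa):=\min_{\ell>0}\Big\{\kappa\ell^\beta+\frac{\pi^2}{2\ell^2}\Big\},\qquad B_\beta=\int_0^1\chi(\alpha)^\beta\,\mathrm d\alpha .$$
For example, $B_1=\pi/4$ and $\Gamma_1(\kappa)=\frac32(\pi\kappa)^{2/3}$.

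**Theorem 4.** *Let Condition 1 hold, and assume that, for some $\beta,\kappa>0$,*
$$\limsup_{n\to\infty}n^{-\beta}\log\mathrm P(J>n)\le-\kappa. \tag{11}$$
*Then*
$$\limsup_{t\to\infty}t^{-\beta/(\beta+2)}\log\bar{\mathrm P}(J>t)\le-\Gamma_\beta(B_\beta\kappa).$$

*Proof.* Put $N:=t^{1/(\beta+2)}$, $B:=B_\beta$ and $\Gamma:=\Gamma_\beta(B\kappa)$. We apply Theorem 3(a) with $\tau:=t\chi^\beta/B$.

Fix $\alpha,\delta\in(0,1)$. By Lemma 2, there is an $n_0$ such that $\lambda_\alpha(n)\ge\delta\pi^2\chi^2/(2n^2)$ for $n\ge n_0$. For such $n$, write $n=\ell\chi N$ to get
$$\delta\kappa n^\beta+\tau(\alpha)\lambda_\alpha(n)\ge\delta N^\beta\frac{\chi^\beta}B\Big(B\kappa\ell^\beta+\frac{\pi^2}{2\ell^2}\Big)\ge\delta N^\beta\frac{\chi^\beta}B\,\Gamma .$$
By (11), $\mathrm E[J\mathrm e^{\delta\kappa J^\beta}]<\infty$. The contribution of $\{J<n_0\}$ to the expectation in (8) is exponentially small in $t$. Letting $t\to\infty$ and then $\delta\uparrow1$, we obtain
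$$\limsup_{t\to\infty}N^{-\beta}\log\mathrm E\big[J\mathrm e^{-\tau(\alpha)\lambda_\alpha(J)}\big]\le-\frac{\chi(\alpha)^\beta}B\,\Gamma .$$
For $t\ge1$ the expression under the upper limit is at most $\log\mathrm E[J]$, so Fatou's lemma allows us to integrate over $\alpha$. Since $\bar{\mathrm P}(J>t+1)\le\bar{\mathrm E}(J-t)^+$, the result follows. ∎

## 5. Attainment of the tail bound by a mixed policy

The extremal model is assembled from finite pieces of the following kind.

**Definition 2.** A *network* consists of a finite set $D$ whose points have integer levels, two maps $\phi_\pm:D\to D\cup\{\partial\}$, and two weights $a_\pm:D\to(0,\infty)$. On $\phi_\pm^{-1}(D)$, the map $\phi_\pm$ is required to be injective, to raise the level by one, and to preserve $a_\pm$.

The maximal orbits of $\phi_+$ in $D$ partition $D$, and so do those of $\phi_-$. We call them $+$*lines* and $-$*lines*. A $\pm$line $L$ has $|L|$ points, and its weight $a(L)$ is the common value of $a_\pm$ on it. The *walk* on the network moves from $x$ to $\phi_\pm(x)$ with probability $a_\pm(x)/(a_+(x)+a_-(x))$.

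The lines will be the trajectories under a lottery, and the walk will be the embedded chain of its stationary version. We want long lines to be light and the walk to survive for a long time. In our construction the walk starts among short, heavy lines, drifts gradually to long, light ones, and then drifts back.

We need a counting lemma, proved by the usual eigenvalue perturbation method; see [16]. Put $\psi(y):=\sqrt2\sin\pi y$.

**Lemma 3.** *Let $n\to\infty$, and let $u$ be even with $u/(n^2\log n)\to\infty$. Let $\mathcal C$ be the set of nearest-neighbour paths of $u$ steps in $\{1,\dots,n\}$ that begin and end at $1$.*

(a) $|\mathcal C|=2^u\exp\{-(1+o(1))\pi^2u/(2n^2)\}$.

(b) *Let $g$ be continuous on $[0,1]$, and let the edge $\{i,i+1\}$ carry a number $g_i=g(i/(n+1))+o(1)$, uniformly in $i$. Let $\Sigma$ be the sum of these numbers along a uniformly chosen path in $\mathcal C$. Then $\Sigma/u\to\bar g:=\int_0^1g\psi^2$ in probability.*

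*Proof.* (a) The top unit eigenvector of $\mathsf A_n$ is $\Psi_i:=\psi(i/(n+1))/\sqrt{n+1}$, and $\Psi_1^2$ is of order $n^{-3}$. Since $u$ is even,
$$\Psi_1^2\rho_n^u\le(\mathsf A_n^u)_{11}=2^{-u}|\mathcal C|\le\rho_n^u .$$

(b) Fix $y\in[-1,1]$. Multiply the two entries of $\mathsf A_n$ belonging to the edge $\{i,i+1\}$ by $\exp(yg_i/n^2)$, and call the result $\mathsf A_n+\mathsf V$. Then
$$\|\mathsf V\|=O(|y|/n^2),\qquad\langle\Psi,\mathsf V\Psi\rangle=(y\bar g+o(1))/n^2 .$$
The gap $\delta_n$ between the two largest eigenvalues of $\mathsf A_n$ is of order $n^{-2}$. If $f$ is a unit vector whose component orthogonal to $\Psi$ has norm $x$, then
$$\langle f,(\mathsf A_n+\mathsf V)f\rangle\le\rho_n-\delta_nx^2+\langle\Psi,\mathsf V\Psi\rangle+4x\|\mathsf V\|\le\rho_n+\langle\Psi,\mathsf V\Psi\rangle+\frac{4\|\mathsf V\|^2}{\delta_n}.$$
This bounds the norm of $\mathsf A_n+\mathsf V$, which is symmetric with nonnegative entries. Hence the mean of $\exp(y\Sigma/n^2)$ is
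$$\frac{((\mathsf A_n+\mathsf V)^u)_{11}}{(\mathsf A_n^u)_{11}}\le\exp\Big\{\frac u{n^2}\big(y\bar g+c_0y^2+o(1)\big)\Big\},$$
where $c_0$ depends only on $g$. Markov's inequality, with small $y$ of either sign, proves the claim. ∎

**Lemma 4.** *Let $\beta,\kappa,\varepsilon>0$ and $\Gamma:=\Gamma_\beta(B_\beta\kappa)$. For every sufficiently large integer $t$ there are a network with levels in $[0,2t)$ and a point $x_0$ of level $0$ such that*
$$\sum_{\text{lines }L}a(L)\,\mathrm e^{\kappa|L|^\beta}\le t^{-4} \tag{12}$$
*and*
$$a_+(x_0)\Pr(\text{the walk from }x_0\text{ stays in }D\text{ for }t\text{ steps})\ge\exp\big\{-((1+\varepsilon)\Gamma+5\varepsilon)\,t^{\beta/(\beta+2)}\big\}. \tag{13}$$

*Proof.* Put $N:=t^{1/(\beta+2)}$ and $B:=B_\beta$. The objects in Steps 1 and 2 do not depend on $t$.

*Step 1: a continuous profile.* Let $\ell_*$ attain the minimum defining $\Gamma$, so that $B\kappa\beta\ell_*^{\beta+2}=\pi^2$. On $[0,1]$ define
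$$\ell:=\ell_*\chi,\qquad\zeta:=\kappa\ell^\beta,\qquad b(\alpha):=1-2\alpha,\qquad\mu(\mathrm d\alpha):=\frac{\chi^{\beta-2}}{B\ell_*^2}\,\mathrm d\alpha .$$
The measure $\mu$ is finite, and $\int\ell^2\,\mathrm d\mu=1$. From $(\chi^\beta)'=2\beta\chi^{\beta-2}b$ we get
$$\mathrm d\zeta=2\pi^2b\,\mathrm d\mu. \tag{14}$$
Integration by parts gives $\int_0^1\chi^{\beta-2}b^2\,\mathrm d\alpha=B/\beta$. Since $1+b^2=\chi^2+2b^2$,
$$\frac{\pi^2}2\int(1+b^2)\,\mathrm d\mu=\frac{\pi^2}{2\ell_*^2}\Big(1+\frac2\beta\Big)=\Gamma. \tag{15}$$

*Step 2: discretization.* Choose $H\in C_c^\infty(0,1)$ with
$$\int_0^1H'\psi^2=2\pi^2,\qquad\int_0^1H^2\psi^2\le(1+\varepsilon)\pi^2. \tag{16}$$
To do so, take $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$ and $c_1:=\pi^2/\int\vartheta\psi'^2\le1+\varepsilon$, and put $H:=-c_1\vartheta\psi'/\psi$.

Partition $[0,1]$ into intervals $I_j=[\alpha_{j-1},\alpha_j]$, $1\le j\le M$, on each of which $\zeta$ oscillates by at most $\varepsilon/(1+\|H'\|_\infty)$. Put $\mu_j:=\mu(I_j)$, and let $\ell_j^2$ and $b_j$ be the $\mu$-averages of $\ell^2$ and $b$ over $I_j$. By (14),
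$$\sum_j\mu_j\ell_j^2=1,\qquad2\pi^2b_j\mu_j=\zeta(\alpha_j)-\zeta(\alpha_{j-1}),\qquad\kappa\ell_j^\beta\le\zeta(\alpha_{j-1})+\varepsilon. \tag{17}$$

*Step 3: the network.* Let $n_j:=\lfloor\ell_jN\rfloor$, and let $u_j$ be the least even integer not below $\mu_j\ell_j^2t$. Then $u_j/n_j^2\sim\mu_jN^\beta$. For $1\le i\le n_j$, let $h_j(i)$ be a multiple of $N^{-3}$ nearest to
$$\frac{b_j}{n_j+1}\,H\Big(\frac i{n_j+1}\Big).$$
For large $t$ we have $|h_j|\le1$ and $h_j(1)=0$.

Put $s_0:=0$ and $s_j:=u_1+\dots+u_j$, so that $t\le s_M<2t$ for large $t$. Phase $j$ consists of the levels $s_{j-1}\le s<s_j$, and the level $s_M$ is added to phase $M$. For $s$ in phase $j$, write $n(s):=n_j$ and $h(s,i):=h_j(i)$. Define
$$D:=\big\{(s,i,z)\in\mathbb Z^2\times N^{-3}\mathbb Z:\ 0\le s\le s_M,\ 1\le i\le n(s),\ \kappa n(s)^\beta+\varepsilon N^\beta\le z\le t\big\},$$
with $s$ as the level, and
$$\begin{aligned}a_\pm(s,i,z)&:=\exp\{-z\pm h(s,i)\},\\ \phi_\pm(s,i,z)&:=\big(s+1,\ i\pm1,\ z\pm[h(s+1,i\pm1)-h(s,i)]\big).\end{aligned}$$
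If the last triple is undefined or lies outside $D$, the value of $\phi_\pm$ is $\partial$. The requirements of Definition 2 are met.

Along a line $L$ the coordinate $i\ge1$ is strictly monotone. So $L$ has a point with $n(s)\ge i\ge|L|$, and evaluating the weight there gives
$$a(L)\le\exp\{1-\kappa|L|^\beta-\varepsilon N^\beta\}.$$
There are at most $2|D|$ lines, and $|D|$ is bounded by a power of $t$. This proves (12) for large $t$.

*Step 4: surviving paths.* Let $x_0:=(0,1,z_0)$, where $z_0\in N^{-3}\mathbb Z$ and $z_0=4\varepsilon N^\beta+O(1)$. We consider paths of the walk whose $i$-coordinate, between the levels $s_{j-1}$ and $s_j$, belongs to the set $\mathcal C_j$ of Lemma 3 with parameters $(n_j,u_j)$.

On such a piece, crossing the edge $\{i,i+1\}$ in either direction adds to $z$ the amount
$$d_j(i):=h_j(i+1)-h_j(i)=n_j^{-2}\Big[b_jH'\Big(\frac i{n_j+1}\Big)+o(1)\Big].$$
This includes the last step, because $h(s,1)=0$ at every level.

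Apply Lemma 3(b) to the numbers $n_j^2d_j(i)$ and to the numbers $n_j^2(h_j(i)^2+h_j(i+1)^2)/2$. By (16) and (17), there is a set containing at least half of the paths $(i_0,\dots,i_{u_j})\in\mathcal C_j$ on which, uniformly,
$$\text{the total increment of }z\text{ is }\big(\zeta(\alpha_j)-\zeta(\alpha_{j-1})+o(1)\big)N^\beta, \tag{18}$$
$$\sum_{l<u_j}h_j(i_l)^2\le\big((1+\varepsilon)\pi^2b_j^2\mu_j+o(1)\big)N^\beta. \tag{19}$$
Call these paths good.

Every concatenation of good paths stays in $D$ when $t$ is large. Indeed, by (18) and $\zeta(0)=0$, phase $j$ begins with $z=(\zeta(\alpha_{j-1})+4\varepsilon+o(1))N^\beta$. Within the phase, $z$ moves by at most
$$u_j\max_i|d_j(i)|\le(\mu_j|b_j|\,\|H'\|_\infty+o(1))N^\beta\le(\varepsilon+o(1))N^\beta .$$
By (17), the lower limit for $z$ in this phase is at most $(\zeta(\alpha_{j-1})+2\varepsilon)N^\beta$, so it is respected. The upper limit is respected because $z=O(N^\beta)$.

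*Step 5: their probability.* The walk takes the step $\pm$ with probability
$$\frac{\mathrm e^{\pm h}}{2\cosh h}\ge\frac12\,\mathrm e^{\pm h-h^2/2}.$$
A closed path crosses each edge equally often in the two directions. A pair of opposite crossings contributes $-d_j(i)$ to the sum of the terms $\pm h$, and $2d_j(i)$ to $z$. The sum of the terms $\pm h$ is therefore $-\frac12$ times the increment of $z$. Over all phases it is $o(N^\beta)$, by (18) and $\zeta(0)=\zeta(1)=0$.

By Lemma 3(a) and (19), the concatenations of good paths have total probability at least
$$\exp\Big\{-N^\beta\Big(\frac{\pi^2}2\sum_j\mu_j\big(1+(1+\varepsilon)b_j^2\big)+o(1)\Big)\Big\}\ge\exp\big\{-((1+\varepsilon)\Gamma+o(1))N^\beta\big\}.$$
The last inequality uses $\mu_jb_j^2\le\int_{I_j}b^2\,\mathrm d\mu$ and (15). Since $a_+(x_0)=\mathrm e^{-z_0}$, we obtain (13). ∎

**Theorem 5.** *For any $\beta,\kappa>0$ there is a model with countably many states and two actions, satisfying Conditions 1–5 of [11], with the following property. The fair lottery between the two constant policies satisfies Condition 1 and (11), and for its stationary version*
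$$\lim_{t\to\infty}t^{-\beta/(\beta+2)}\log\bar{\mathrm P}(J>t)=-\Gamma_\beta(B_\beta\kappa).$$

*Proof.* For integers $t\ge t_0$, take disjoint networks $D_t$ from Lemma 4, with $\varepsilon=\varepsilon_t$ tending to zero sufficiently slowly. Choose $t_0$ so large that $\sum_{t\ge t_0}16t^{-2}\le\frac12$. Put
$$X:=\{o\}\cup\bigcup_{t\ge t_0}D_t,\qquad\Delta:=\{\partial\},\qquad A:=\{+,-\},\qquad\gamma:=\delta_o .$$
Under the action $\pm$, the state $o$ is left at rate $1$. The process then goes to the first point of each $\pm$line $L$ with probability $a(L)$, and to $\partial$ with the remaining probability. From $x\in D_t$ it jumps to $\phi_\pm(x)$ at rate $t$.

Under the lottery, the process is either absorbed at its first jump or runs along one line, the line $L$ having probability $a(L)/2$. By (12), $\mathrm E\exp\{\kappa(J-1)^\beta\}<\infty$. This gives (11) and, since all rates are at least $1$, Condition 1.

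The occupation measure is given by $\eta(o,\pm)=\frac12$ and $\eta(x,\pm)=a_\pm(x)/(2t)$ for $x\in D_t$. Under the stationary version, the embedded chain on $D_t$ is therefore the walk of Definition 2. It enters at $x_0\in D_t$ with probability at least $a_+(x_0)/2$. Now (13) gives the required lower bound on $\bar{\mathrm P}(J>t)$, and Theorem 4 gives the upper bound.

It remains to check the conditions of [11]. Put $w'(\partial):=0$, $w'(o):=1$, and $w'(x):=4t-s$ for $x\in D_t$ of level $s$. Put $w:=(w')^2$. On $D_t$ we have $2t<w'\le4t$, and every jump lowers $w'$ by at least $1$. After the jump from $o$, the means of $w$ and $w'$ are at most $\frac12$, by (12) and the choice of $t_0$. Hence, for $x\in X$ and both actions,
$$\int_Sw(y)\,q(\mathrm dy\mid x,a)\le-\tfrac14w(x),\qquad\int_Sw'(y)\,q(\mathrm dy\mid x,a)\le-\tfrac14w'(x).$$
Moreover, $q_x(a)\le w'(x)$ and $(q_x(a)+1)w'(x)\le2w(x)$, and $w/w'$ has finite sublevel sets in $X$. The remaining continuity and compactness requirements hold because $S$ is discrete and $A$ is finite. Thus Conditions 1–5 of [11] hold for any cost rates bounded in absolute value by a multiple of $w'$. ∎

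**Remark 1.** The drift condition of [11] gives $T$ an exponential tail under every policy, at a rate determined by the model. Theorem 5 shows that it does not prevent the loss of an exponential tail for $J$. The same loss then occurs for the total cost with the admissible rate $c(x,a)=q_x(a)$, which in this model is a sum of $J$ independent unit exponential variables.

## 6. Examples

In both examples the specified policy satisfies Condition 1, although some other policies are never absorbed.

**Example 1.** Let $(p_n)_{n\ge1}$ be a probability distribution with finite mean, and let $X:=\{(n,i):1\le i\le n\}$. The action $\pm$ changes $i$ to $i\pm1$ at rate $1$, and leaving $\{1,\dots,n\}$ means absorption. The initial distribution divides the mass $p_n$ equally between $(n,1)$ and $(n,n)$. The policy $\sigma$ uses $+$ throughout if the initial value of $i$ is $1$, and $-$ throughout otherwise.

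**Proposition 1.** *In Example 1, $\mathrm P(J=n)=p_n$, and the law of $J$ under $\bar{\mathrm P}$ is that of $U_J$ under $\mathrm P$. Consequently:*

(a) *equality holds in Theorem 2;*

(b) *for $p>1$, $\bar{\mathrm E}[J^p]<\infty$ if and only if $\mathrm E[J^{2p-1}]<\infty$;*

(c) *if $\log p_n\sim-\kappa n^\beta$, then $\log\bar{\mathrm P}(J>t)\sim-\Gamma_\beta(\kappa)\,t^{\beta/(\beta+2)}$.*

*Proof.* For $n\ge2$, both actions have occupation measure $p_n/2$ at each $(n,i)$. So $\bar\sigma$ performs simple random walk from an endpoint, which proves the first statement and (a).

For integer $t$ we have $\mathrm P(U_n>t)=(\mathsf A_n^t1)_1$, and hence
$$\rho_n^t\sin\frac\pi{n+1}\le\mathrm P(U_n>t)\le\sqrt n\,\rho_n^t. \tag{20}$$
Taking $t=n^2$ shows that $\mathrm E[U_n^p]$ is at least a constant multiple of $n^{2p-1}$. Together with Theorem 1, this proves (b).

For (c), sum (20) against $p_n$ and use $-\log\rho_n\sim\pi^2/(2n^2)$. The upper bound follows as in the proof of Theorem 4. The lower bound comes from the term $n=\lfloor\ell t^{1/(\beta+2)}\rfloor$, with $\ell$ the minimizer in $\Gamma_\beta(\kappa)$. ∎

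Under both policies, $T$ is a sum of $J$ independent unit exponential variables. The exponents $2p-1$ and $\frac13$ in Corollary 1 are therefore also best possible.

**Remark 2.** Theorem 2 does not extend to all convex functions. Under (11), the upper bound in (20) gives
$$\mathrm E(U_J-t)^+\le\exp\big\{-(\Gamma_\beta(\kappa)+o(1))\,t^{\beta/(\beta+2)}\big\}.$$
Since $\Gamma_\beta(B_\beta\kappa)<\Gamma_\beta(\kappa)$, the model of Theorem 5 has $\bar{\mathrm E}(J-t)^+>\mathrm E(U_J-t)^+$ for all large $t$.

**Example 2.** Consider a controlled birth-and-death process on $X=\{1,\dots,d\}$, started at $1$ and absorbed at $0$. One action causes a birth at rate $1$, and is available below $d$. Another causes a death at rate $1$. At $d$ there is also a waiting action with zero transition rate. Waiting costs $1$ per unit time, and the other actions are free. The policy $\sigma$ climbs to $d$, waits for exactly one unit of time, and descends to $0$.

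**Proposition 2.** *In Example 2, $C=1$ and $W=J+1=2d$ under $\mathrm P$, while*
$$\bar{\mathrm E}[C^p]=d^{p-1}\int_0^\infty y^p\mathrm e^{-y}\,\mathrm dy .$$
*Thus Theorem 1 holds with equality for $p=2$, and its power of $W$ cannot be lowered for any $p>1$.*

*Proof.* The statement about $\mathrm P$ is immediate. Under $\bar\sigma$, the embedded chain is simple random walk reflected at $d$. It reaches $d$ with probability $1/d$, and then visits $d$ a geometric number of times with mean $d$. Since $k(d)=1$, the costs of these visits are independent unit exponential variables. So $C$ is exponential with mean $d$ on an event of probability $1/d$, and is zero otherwise. ∎

## 7. Conclusion

A strategy and its stationary version have the same expected total costs, but their higher moments and tails can differ greatly. Under Condition 1, we bounded the possible increase in terms of the original strategy alone. For the number of jumps, we found the exact moment condition, the largest generating function and variance, and the exact tail constant under (11). A mixture of two deterministic stationary policies already attains that constant. We have not determined the best constant $K_p$ for $p\ne2$, nor the exact tail constant for general costs.
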